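\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lip}{\mathsf{Lip}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Cost}{\operatorname{Cost}}
\newcommand{\Ot}{\widetilde{\mathcal O}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{ass}{Assumption}

\title{Stochastic Bilevel Optimization with a Fixed Number of Hyperparameters:\\ Black-Box Exponent $2$ up to Dimension $4$ and $3$ from Dimension $31$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
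Chada, Salehi, Staudigl and Weissmann use multilevel Monte Carlo to find an $\eps$-stationary point of a Gaussian-smoothed bilevel objective with $\Ot(\eps^{-4})$ lower-level iterations. We study how far this can be improved when the smoothing radius and the number $d$ of hyperparameters are fixed. We consider black-box methods for unconstrained Lipschitz objectives with bounded initial gap, losses of bounded variance, and solvers with mean-square error $\mathcal O(1/\ell)$ after $\ell$ iterations. For $d\le4$ the optimal work is $\eps^{-2}$ up to logarithms, which is the price of a single gradient estimate. For $d\ge31$ it is $\eps^{-3}$ up to logarithms. The latter lower bound holds for all randomized algorithms, even with exact lower-level solves and reusable samples. It rests on a recursive construction whose dimension does not grow as $\eps\to0$. The same construction shows that the $\Omega(\eps^{-4})$ and $\Omega(\eps^{-3})$ lower bounds of Arjevani et al.\ for smooth nonconvex optimization with bounded-variance gradients already hold in $\R^{31}$. The exponent for $5\le d\le30$ remains open.
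\end{abstract}

\noindent Keywords: bilevel learning; Gaussian smoothing; oracle complexity; fixed dimension.

\section{Introduction}\label{sec:intro}
Bilevel learning tunes a variational model by minimizing the average error of its reconstructions. The reconstructions may have millions of unknowns while the hyperparameters are few. The tomography experiment of Chada, Salehi, Staudigl and Weissmann \cite{CSSW}, for example, has three hyperparameters and a fixed smoothing radius. The standard lower bounds for nonconvex stochastic optimization \cite{ACDFSW} do not apply to this regime, because their dimension grows polynomially in the inverse accuracy. In this paper the dimension stays fixed.

\subsection{Mathematical formulation}
Let $Z=(X,D)$ be a random pair of ground truth and data, $F$ a lower-level objective and $g$ a loss. For $y\in\R^d$ put
\[
h(y,D)=\arg\min_x F(x,y,D),\qquad \Psi(y)=\E\,g(h(y,D),X),\qquad \Psi_\eta(y)=\E\,\Psi(y+\eta U),
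\]
where $U\sim\mathcal N(0,I_d)$. As in \cite{CSSW}, the task is to output a random point $Y$ with
\begin{equation}\label{eq:goal}
\E\|\nabla\Psi_\eta(Y)\|^2\le\eps^2,
\end{equation}
and work is counted in lower-level iterations. For fixed $d$ and $\eta$, the bounds of \cite{CSSW} are $\mathcal O(\eps^{-4})$ for linearly convergent solvers, $\Ot(\eps^{-4})$ for averaged SGD and $\mathcal O(\eps^{-6})$ for final-iterate SGD.

\subsection{Solution strategy}
One gradient estimate of accuracy $\eps$ costs about $\eps^{-2}$. A descent path of slope $\eps$ can have length $\eps^{-1}$, so following it in unit steps costs about $\eps^{-3}$. This leads to our question.
\begin{quote}
\emph{With a fixed number of hyperparameters, must a method pay for an accurate estimate at every step of the descent?}
\end{quote}

The usual hard instance in low dimension is a narrow descending trench along a random path. It fails here. After $k$ steps the trench has depth $k\eps$, so its next piece can be found with $(k\eps)^{-2}$ noisy evaluations, and these costs sum to $\mathcal O(\eps^{-2})$. Our algorithm exploits this effect: coarse, cheap estimates suffice to explore deep regions of small volume.

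To defeat such algorithms, the trench must stay shallow relative to its surroundings. We therefore place it in a sequence of thin, flat-bottomed \emph{sheets} of increasing depth. Consecutive sheets extend in orthogonal directions and meet at a random place. The sequence of sheets in turn becomes deep and easy to see, so we place it in a sequence of larger sheets, and so on. If the sheets have $15$ dimensions, the cost of searching a sheet outweighs its visibility at every scale.

\paragraph{Main results.}
Let $\Cost_d(\eps)$ be the minimax expected work needed for \eqref{eq:goal} in the black-box model of Section~\ref{sec:setup}. That model assumes a Lipschitz objective with bounded gap, losses of bounded variance, and a solver at least as fast as SGD.
\begin{enumerate}
\item For every fixed $d$ we have $\Cost_d(\eps)=\Ot(\min\{\eps^{-3},\eps^{-2}+\eps^{-d/2}\})$; see Theorem~\ref{thm:upper}. For $d\le4$ this matches the elementary lower bound $\Omega(\eps^{-2})$.
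\item For every $d\ge31$ we have $\Cost_d(\eps)=\Omega(\eta^{-3}\eps^{-3})$ as $\eps\to0$; see Theorem~\ref{thm:lower}. This is our main result.
\item For smooth objectives and gradient noise of bounded variance, the rates of SGD \cite{GL} and, under mean-square smoothness, of SPIDER \cite{SPIDER} are optimal already in dimension $31$; see Corollary~\ref{cor:smooth}.
\end{enumerate}

\begin{table}[h]
\centering\small
\begin{tabular}{lccc}
\toprule
Hyperparameters & Lower bound & Upper bound & Best bound in \cite{CSSW}\\
\midrule
$1\le d\le4$ & $\eps^{-2}$ & $\eps^{-2}$ & $\eps^{-4}$\\
$d=5$ & $\eps^{-2}$ & $\eps^{-5/2}$ & $\eps^{-4}$\\
$6\le d\le30$ & $\eps^{-2}$ & $\eps^{-3}$ & $\eps^{-4}$\\
$d\ge31$ & $\eps^{-3}$ & $\eps^{-3}$ & $\eps^{-4}$\\
\bottomrule
\end{tabular}
\caption{Work for fixed $d$ and $\eta$. The middle columns refer to Assumptions~\ref{ass:obj}--\ref{ass:solver}, with logarithms omitted from the upper bounds.}
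\end{table}

\subsection{Related work}
The closest lower bounds are those of Arjevani et al.\ \cite{ACDFSW}. From them we take the device of an unbiased oracle that reveals a term rarely and with a large weight. Recent zeroth-order lower bounds \cite{ZWZ,XY} address the joint dependence on dimension and accuracy. We know of no earlier $\eps^{-3}$ bound for \eqref{eq:goal}, and no version of the stochastic bounds of \cite{ACDFSW}, in a dimension independent of $\eps$. Upper bounds with exponent $3$ are well known in neighbouring models \cite{SPIDER,CXL,KS}. We include one only to show tightness.

For \emph{exact} oracles, stationary points in fixed dimension have been studied in \cite{Vav,BM,HZ} and recently in \cite{FD}. Hiding the solution at the end of a random path goes back to Aldous \cite{Ald}; see also \cite{Aar,BM}, and \cite{Zha} for the use of a coordinate as a clock. The nested sheets appear to be new.

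Our algorithm combines Aldous's random warm start with a penalty in the manner of Ekeland \cite{Eke} and with trapping, as in \cite{BM,HZ}. Its estimator is standard multilevel Monte Carlo \cite{Giles} with geometric iteration budgets, which Asi et al.\ \cite{ACJJS} applied to SGD.

\subsection{Organization of the paper}
Section~\ref{sec:setup} fixes the model and the estimator. Section~\ref{sec:upper} proves the upper bounds and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:ext} treats smooth single-level problems. Two routine proofs are in the appendix.

\section{Black-box model and multilevel estimation}\label{sec:setup}
\subsection{Standing assumptions and notation}
Let $\widehat h_\ell(y,D)$ be the possibly random output of the lower-level solver after $\ell$ iterations. Put $G_\ell(y;Z)=g(\widehat h_\ell(y,D),X)$ and $G_\infty(y;Z)=g(h(y,D),X)$. All maps are measurable. Fix $L,\Delta,\sigma,\eta>0$.

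\begin{ass}[Upper-level objective]\label{ass:obj}
$\Psi$ is $L$-Lipschitz on $\R^d$ and $\Psi(0)-\inf\Psi\le\Delta$.
\end{ass}
\begin{ass}[Bounded variance]\label{ass:var}
$\operatorname{Var}G_\infty(y;Z)\le\sigma^2$ for all $y$.
\end{ass}
\begin{ass}[Solver accuracy]\label{ass:solver}
$\E|G_\ell(y;Z)-G_\infty(y;Z)|^2\le\sigma^2/(\ell+1)$ for all $y$ and $\ell\ge0$.
\end{ass}

For large enough $\sigma$, Assumption~\ref{ass:solver} follows from the bias bounds in \cite{CSSW} for gradient descent, FISTA and both forms of SGD. Assumption~\ref{ass:var} holds for bounded losses. It replaces the finite-difference moment bound of \cite{CSSW}, which our three assumptions imply.

An algorithm knows $d,L,\Delta,\sigma,\eta$ and may be randomized and adaptive. It has access to independent copies $Z_1,Z_2,\dots$ of $Z$ only through queries. The query $(y,i,\ell)$ costs $\ell+1$ and returns $\widehat h_\ell(y,D_i)$ and $G_\ell(y;Z_i)$. A sample may be used any number of times, and other computation is free. We define $\Cost_d(\eps)$ as the infimum of the worst-case expected cost over algorithms that achieve \eqref{eq:goal} on every instance satisfying Assumptions~\ref{ass:obj}--\ref{ass:solver}.

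The notation $\Ot$ hides powers of $\log(1/\eps)$ and factors depending on $d,L,\Delta,\sigma,\eta$. We write $\Lip$ for Lipschitz constants and $B(x,r)$ for closed Euclidean balls. By \cite{NS},
\begin{equation}\label{eq:NS}
\|\nabla\Psi_\eta\|\le L,\qquad \Lip(\nabla\Psi_\eta)\le L\sqrt d/\eta,\qquad \Psi_\eta(0)-\inf\Psi_\eta\le\Delta':=\Delta+L\eta\sqrt d .
\end{equation}

\subsection{Estimation on a whole cell}
A \emph{cell} is a cube $c+[0,1)^d$ with $c\in\Z^d$. Reweighting the Gaussian lets one batch of solves serve all points of a cell. The following lemma is proved in Appendix~\ref{app}.

\begin{lem}[Cell estimator]\label{lem:cell}
Suppose that Assumptions~\ref{ass:obj}--\ref{ass:solver} hold. Let $\Gamma'$ be a finite subset of a cell, $\rho\in(0,1]$ and $\delta\in(0,1/2)$. With work
$\mathcal O\big(\rho^{-2}\log^2(2/\rho)\log(|\Gamma'|/\delta)\big)$
one can estimate $\Psi_\eta$ and its partial derivatives on $\Gamma'$ so that, with probability at least $1-\delta$, all errors are at most $\rho$. The implied constant depends only on $d,L,\sigma,\eta$.
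\end{lem}

\section{A multiscale method for few hyperparameters}\label{sec:upper}
\begin{theorem}[Upper bound]\label{thm:upper}
For fixed $d,L,\Delta,\sigma,\eta$ and $\eps\to0$,
\[
\Cost_d(\eps)=\Ot\big(\min\{\eps^{-3},\ \eps^{-2}+\eps^{-d/2}\}\big).
\]
\end{theorem}

Put $\alpha=\eps/(8\sqrt d)$ and $s=1/\lceil L\sqrt d/(\eta\alpha)\rceil$. We work on the nearest-neighbour graph of $\Gamma=s\Z^d$. To \emph{evaluate} a cell means to apply Lemma~\ref{lem:cell} to its grid points with $\delta=\eps^{d+4}$. We first describe the method assuming that no event of probability at most $\delta$ mentioned below occurs, and remove this assumption at the end.

\subsection{Local descent}
Call a neighbour $y'$ of $y$ \emph{steep} if $\Psi_\eta(y')\le\Psi_\eta(y)-\alpha s$. The routine $\textsc{Walk}(x)$ evaluates the $3^d$ cells around $x$ to accuracy $\alpha$. Starting at $y=x$, it then repeats the following step $1/s$ times.

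If all estimated partial derivatives at $y$ have modulus at most $3\alpha$, then $\|\nabla\Psi_\eta(y)\|\le\eps/2$, and the whole algorithm \emph{halts} with output $y$. Otherwise some partial derivative has modulus at least $2\alpha$ and known sign. By \eqref{eq:NS} and the choice of $s$, the corresponding neighbour is steep, and the routine moves there.

Thus $\textsc{Walk}$ costs $\Ot(\eps^{-2})$, and either halts or lowers $\Psi_\eta$ by at least $\alpha$.

\subsection{Recursive descent}
Let $H_k=2^{k-1}\alpha$, let $M\ge1$ be minimal with $H_M>\Delta'$, and put $\lambda=\alpha/(2M)$. A \emph{state of order $k$}, for $0\le k\le M$, consists of a known set $\mathcal T\subseteq\Gamma$, a point $x\in\mathcal T$ and a known $(M-k)\lambda$-Lipschitz penalty $\Pi$. With $\varphi=\Psi_\eta+\Pi$ we require:
\begin{equation}\label{eq:trap}
\text{if $y\in\mathcal T$ and $\varphi(y)\le\varphi(x)$, then every steep neighbour of $y$ lies in $\mathcal T$.}
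\end{equation}
Since $\Lip(\Pi)\le\alpha/2$, a step to a steep neighbour lowers $\varphi$ by at least $\alpha s/2$.

\begin{lem}[Recursive descent]\label{lem:descend}
There is a routine $\textsc{Descend}_k$ which, given a state of order $k$, either halts or returns $x'\in\mathcal T$ with $\varphi(x')\le\varphi(x)-H_k$. Its work is $\Ot(\eps^{-2}+\eps^{-d/2})$.
\end{lem}
\begin{proof}
For $k=0$ use $\textsc{Walk}(x)$, which stays in $\mathcal T$ by \eqref{eq:trap}. For $k\ge1$ put
\[
\rho=H_k/18,\qquad \widetilde\Pi=\Pi+\lambda\|\cdot-x\|,\qquad \widetilde\varphi=\Psi_\eta+\widetilde\Pi,\qquad \mathcal B=\mathcal T\cap B(x,H_k/\lambda).
\]
Then $H_{k-1}=9\rho$, and any $y\in\mathcal T\setminus\mathcal B$ with $\widetilde\varphi(y)\le\widetilde\varphi(x)$ may be returned. Let $V=\Ot((H_k/\eps)^d)$ be the number of cells meeting $\mathcal B$. Below, cells are evaluated to accuracy $\min\{\rho,1\}$, which gives estimates $\widehat\varphi$ of $\widetilde\varphi$.

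To \emph{improve} a point $u$ over a finite set, replace it by a minimizer of $\widehat\varphi$ on that set if this lowers $\widehat\varphi$ by at least $2\rho$, and keep $u$ otherwise. The resulting value of $\widetilde\varphi$ is at most $\widetilde\varphi(u)$. It exceeds the minimum over the set by at most $4\rho$.

\emph{Step 1: sample.} Draw $\lceil\sqrt V\log(1/\delta)\rceil$ independent uniform cells among those meeting $\mathcal B$. Improve $x$ over their points in $\mathcal B$, and call the result $x_1$. Rank all $V$ cells by the minimum of $\widetilde\varphi$ over their points in $\mathcal B$. Except with probability $\delta$, one of the $\lceil\sqrt V\rceil$ lowest is drawn. Hence
\begin{equation}\label{eq:few}
\text{at most $\sqrt V$ cells meet }\{y\in\mathcal B:\widetilde\varphi(y)<\widetilde\varphi(x_1)-4\rho\}.
\end{equation}

\emph{Step 2: descend.} If $\widetilde\varphi(y)\le\widetilde\varphi(x_1)$, then $\varphi(y)\le\varphi(x)$. So $(\mathcal T,x_1,\widetilde\Pi)$ is a state of order $k-1$. Call $\textsc{Descend}_{k-1}$ on it. Unless this call halts, it returns $x_2\in\mathcal T$ with $\widetilde\varphi(x_2)\le\widetilde\varphi(x_1)-9\rho$.

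\emph{Step 3: flood.} Explore the connected component $\mathcal T'$ of $x_2$ in
\[
\{y\in\mathcal T:\widehat\varphi(y)\le\widehat\varphi(x_2)+2\rho\},
\]
evaluating each cell once, when it is first needed. Every $y\in\mathcal T'$ satisfies $\widetilde\varphi(y)\le\widetilde\varphi(x_1)-5\rho$. If a point of $\mathcal T'\setminus\mathcal B$ is found, return it at once. By \eqref{eq:few}, this step evaluates at most $3^d\sqrt V+1$ cells.

\emph{Step 4: finish.} Otherwise all of $\mathcal T'$ has been explored. Improve $x_2$ over $\mathcal T'$ to get $x_3$. Let $y\in\mathcal T'$ satisfy $\widetilde\varphi(y)\le\widetilde\varphi(x_3)$, and let $y'$ be a steep neighbour of $y$. Then $y'\in\mathcal T$ by \eqref{eq:trap}, and $\widetilde\varphi(y')\le\widetilde\varphi(x_2)$, so $y'\in\mathcal T'$. Thus $(\mathcal T',x_3,\widetilde\Pi)$ is a state of order $k-1$. Call $\textsc{Descend}_{k-1}$ on it. This call must halt, because no point of $\mathcal T'$ lies $9\rho$ below $x_3$.

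A call that returns never reaches Step 4, so it generates $k+1$ calls, itself included. By induction, an arbitrary call of order $k$ generates at most $(k+1)^2$ calls, and $k\le M=\mathcal O(\log(1/\eps))$. Steps 1 and 3 cost $\Ot((H_k/\eps)^{d/2}H_k^{-2})$. As $H_k$ ranges from order $\eps$ to order $1$, this is $\Ot(\eps^{-2}+\eps^{-d/2})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Iterating $\textsc{Walk}$ from $0$ halts after at most $1+\Delta'/\alpha$ calls, with work $\Ot(\eps^{-3})$. Alternatively, $\textsc{Descend}_M$ on the state $(\Gamma,0,0)$ must halt, because $H_M>\Delta'$.

Run the cheaper method, and stop it with output $0$ if it exceeds its budget or fails to halt. It involves $\Ot(\eps^{-d})$ random operations, each of which fails with conditional probability at most $\delta$. By \eqref{eq:NS}, $\E\|\nabla\Psi_\eta(Y)\|^2\le\eps^2/4+\Ot(\eps^4)$, which is at most $\eps^2$ for small $\eps$.
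\end{proof}

\section{Lower bounds in fixed dimension}\label{sec:lower}
In this section and the next, $c$ and $C$ denote positive absolute constants.

\begin{theorem}[Lower bounds]\label{thm:lower}
\begin{enumerate}
\item[\rm(i)] If $d\ge1$ and $\eps\le\frac14\min\{L,\Delta/\eta,\sigma/\eta\}$, then $\Cost_d(\eps)\ge\sigma^2/(32\eta^2\eps^2)$.
\item[\rm(ii)] If $d\ge31$ and $\eps\le c\min\{\Delta/\eta,\ L^2\eta/\Delta\}$, then
\[
\Cost_d(\eps)\ge c\,\frac{\sigma^2\Delta}{\eta^3\eps^3}.
\]
\end{enumerate}
Both bounds hold for a linear loss and a scalar quadratic lower-level problem that is solved exactly at unit cost.
\end{theorem}

Part (i) is a two-point argument, given in Appendix~\ref{app}. Part (ii) follows by rescaling the next result.

\begin{prop}[Hard family]\label{prop:hard}
There is an absolute constant $C_1$ with the following property. For all $n\ge1$ and $\nu>0$ there is a finite family of functions $f:\R^{31}\to\R$, each equipped with a random $C^1$ function $f^\xi$, such that:
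\begin{enumerate}
\item[\rm(a)] $f(0)-\inf f\le C_1n$, $\Lip(f)\le C_1\sqrt n$ and $\Lip(\nabla f)\le C_1$.
\item[\rm(b)] The error $\mathcal E=f^\xi-f$ and its gradient are centred, and for all $y,y'$,
\[
\E|\mathcal E(y)|^2+\E\|\nabla\mathcal E(y)\|^2\le C_1^2\nu^2,\qquad \E\|\nabla\mathcal E(y)-\nabla\mathcal E(y')\|^2\le C_1^2\nu^2\|y-y'\|^2 .
\]
\item[\rm(c)] Let a randomized algorithm adaptively query values and gradients of independent, reusable copies of $f^\xi$. Suppose that for every $f$ in the family its output $Y$ satisfies $\|\nabla f(Y)\|<1/16$ with probability at least $3/4$. Then for some $f$ it makes at least $n\max\{1,\nu^2\}/C_1$ queries in expectation.
\end{enumerate}
\end{prop}

\subsection{Construction}
We write $y=(t,z)$, where $t\in\R$ is called time and $z=(z^1,z^2)$ consists of two \emph{blocks} in $\R^{15}$. Fix a smooth function $\vartheta$ with $\vartheta=0$ on $(-\infty,0]$, $\vartheta=1$ on $[1,\infty)$ and $0\le\vartheta'\le2$. Put $\chi(r)=\vartheta(2-r)$ and $\Lambda(r)=\int_{-\infty}^r\vartheta$.

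\paragraph{Scales.}
Let $R_{-1}=R_0=P_1=1$. For $j\ge1$ put $x_j=30\cdot1.4^j$ and
\[
R_j=2^{\lceil x_j\rceil},\qquad P_{j+1}=2^{\lceil1.98x_j\rceil},\qquad K_j=\frac{P_{j+1}}{P_j},\qquad N_j=\Big(\frac{R_{j+1}}{256R_j}\Big)^{15}.
\]
The numbers $K_j$ and $N_j$ are even integers, and $R_{j+1}\ge2^{15}R_j$ for $j\ge0$. Since $1.4^2<1.98<2$ and $3\cdot1.98<15\cdot0.4$,
\begin{equation}\label{eq:scales}
\sum_{j\ge1}\frac{R_{j+1}}{P_j}\le C,\qquad \sum_{j\ge0}\frac{\sqrt{P_{j+1}}}{R_j}\le C,\qquad \sum_{j\ge1}\frac{2^jP_{j+1}^3}{N_j}\le C .
\end{equation}
These sums will control the gap, the smoothness and the progress of an algorithm, respectively. Let $Q_j=[-R_{j+1}/32,R_{j+1}/32]^{15}$, and fix a set $\Omega_j\subset Q_j\cap16R_j\Z^{15}$ of $N_j$ points. Given $n$, choose $J\ge1$ with $P_J\le n<P_{J+1}$.

\paragraph{Chains and stages.}
We define a path $\gamma(t)\in\R^{30}$ and, for each level $0\le j\le J$, a well $\psi_j(t,z)\in[0,1]$, a switch $\theta_j(t)\in[0,1]$ and a lag $e_j(t)\ge0$. Unless specified otherwise, $\gamma$ is at rest and
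\begin{equation}\label{eq:closed}
\psi_j(t,z)=\chi(\|z-\gamma(t)\|/R_j),\qquad\theta_j(t)=1,\qquad e_j(t)=0.
\end{equation}

For $j\ge1$, a \emph{chain of level $j$} is a sequence of consecutive time intervals, called \emph{stages of level $j$}. Its \emph{origin} $o$ is the position of $\gamma$ when it begins. Each stage has a moving block $\beta\in\{1,2\}$, which alternates along the chain, and we denote the other block by $\bar\beta$. Each stage also has its own \emph{secret} $\omega\in\Omega_j$.

Suppose that a stage begins at time $t_0$ with $\gamma(t_0)=p$. Its \emph{sheet} $S$ and its end point $q$ are defined by
\[
S=\{z:\ z^\beta\in o^\beta+Q_j,\ z^{\bar\beta}=p^{\bar\beta}\},\qquad q^\beta=o^\beta+\omega,\qquad q^{\bar\beta}=p^{\bar\beta}.
\]
By induction along the chain, $p,q\in S\subset o+Q_j\times Q_j\subset B(o,R_{j+1}/4)$.

The stage has seven phases. All except the third last $2R_{j+1}$ time units. In such a phase, beginning at time $t_1$, we write $s=\vartheta((t-t_1)/(2R_{j+1}))$. In phases 2--6 we set $e_j=2(t-t_0)$. In phases 3--5 we set $\psi_j=\chi(\dist(z,S)/R_j)$ and $\theta_j=0$. The remaining changes are as follows.
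\begin{enumerate}
\item \emph{Start the lag:} $e_j=2s\,(t-t_0)$.
\item \emph{Widen the well:} $\psi_j=\chi\big(\dist(z,\,p+s(S-p))/R_j\big)$ and $\theta_j=1-s$.
\item \emph{Recurse:} if $j\ge2$, run a chain of level $j-1$ with $K_{j-1}$ stages, the first of which has moving block $\beta$. Its last stage then has moving block $\bar\beta$. For $j=1$ this phase is empty.
\item \emph{Move:} $\gamma^\beta$ goes from its current value to $q^\beta$, affinely in $s$.
\item \emph{Recentre:} $\gamma^{\bar\beta}$ goes from its current value to $q^{\bar\beta}$, affinely in $s$.
\item \emph{Fade the sheet:} $\psi_j=(1-s)\chi(\dist(z,S)/R_j)+s\,\chi(\|z-q\|/R_j)$ and $\theta_j=s$.
\item \emph{End the lag:} $e_j=2(1-s)(t-t_0)$.
\end{enumerate}
Level $j$ is called \emph{open} during phases 2--6 of its stages and \emph{closed} otherwise. Level $0$ is always closed. During a stage of level $j$, all higher levels are in phase 3.

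A stage of level $j$ contains $P_j$ stages of level $1$, which we call \emph{leaves}. Its duration is
\[
T_j=12P_j\sum_{i=1}^jR_{i+1}/P_i\le CP_j .
\]
Let $\gamma=0$ until time $T_0:=R_{J+1}$, and then run one chain of level $J$ with $\lfloor n/P_J\rfloor$ stages. It contains $P\in[n/2,n]$ leaves and ends at a time $T\le Cn$. All phases begin at integer times. These times and the lags $e_j$ do not depend on the secrets.

\paragraph{The function.}
Put $e_{J+1}(t)=\Lambda(2t+1)-\Lambda(2t-2T)$. This function is nondecreasing, takes values in $[0,2T+1]$, and on $[0,T]$ has derivative $2$ and is at least $2t$. The \emph{depths}
\[
a_j=e_{j+1}-e_j,\qquad 0\le j\le J,
\]
are nonnegative because the stages are nested, and they sum to $e_{J+1}$. Define the \emph{tilts}
\[
\kappa_j(z)=\frac1{16}\int_{\|z\|}^\infty\chi\Big(\frac r{2R_j}\Big)\Big(1-\chi\Big(\frac{2r}{R_{j-1}}\Big)\Big)\,dr .
\]
Each $\kappa_j$ is smooth, radially nonincreasing, at most $R_j/4$, and zero outside $B(0,4R_j)$. Its radial slope has modulus $1/16$ on $[R_{j-1},2R_j]$ and vanishes outside $[R_{j-1}/2,4R_j]$. At any point, at most two tilts have nonzero gradient. Finally, set
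\begin{equation}\label{eq:f}
u_j=a_j\psi_j+\theta_j\,\kappa_j(z-\gamma),\qquad W=\Lambda\big(\sqrt{1+\|z\|^2}-2t\big),\qquad f=t+W-\sum_{j=0}^Ju_j .
\end{equation}
The family in Proposition~\ref{prop:hard} is indexed by the values of all secrets.

\subsection{Smoothness and stationary points}
Let $V_j(t)$ be $B(\gamma(t),4R_j)$ if level $j$ is closed, and the closed $4R_j$-neighbourhood of the current sheet if it is open. Both $\psi_j(t,\cdot)$ and $u_j(t,\cdot)$ vanish outside $V_j(t)$.

\begin{lem}[Nesting]\label{lem:nest}
For $i<j$ we have $\psi_j(t,\cdot)=1$ on $V_i(t)$. During a stage of level $j$, all $V_i(t)$ with $i\le j$ lie within distance $4R_j$ of its sheet, and hence in $B(o,R_{j+1}/2)$.
\end{lem}
\begin{proof}
We use induction on $j$. Outside phases 3--5 of level $j$, the lower levels are closed and $\psi_j=1$ on $B(\gamma,R_j)$. In phases 1, 2, 6 and 7 we also have $\gamma\in S$. In phase 3, the induction hypothesis places $\gamma$ and the lower sets $V_i$ in $B(p,R_j/2)$. In phases 4 and 5, $\gamma$ moves along segments whose end points are within $R_j/2$ of the convex set $S$, and the lower sets lie in $B(\gamma,4R_{j-1})$. So in phases 3--5 the lower sets are within $R_j$ of $S$. The last inclusion follows from $R_{j+1}/4+4R_j\le R_{j+1}/2$.
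\end{proof}

In particular, $\gamma$ and the faces of a widening box move with speed at most $1$. In a phase of level $j$ other than the third, their acceleration is at most $C/R_{j+1}$.

\begin{lem}[Regularity]\label{lem:reg}
The function $f$ satisfies Proposition~\ref{prop:hard}(a). Moreover, $|u_j|$, $\|\nabla u_j\|$ and $\Lip(\nabla u_j)$ are at most $CP_{j+1}$.
\end{lem}
\begin{proof}
The formulas join in a $C^1$ way, since all derivatives of $s$ vanish at the ends of a phase. The squared distance to a box $\prod_i[l_i(t),r_i(t)]$ is $\sum_i\big((z_i-r_i)_+^2+(l_i-z_i)_+^2\big)$. For the boxes of level $j$, in the region where this is at most $4R_j^2$, its gradient in $(t,z)$ is at most $CR_j$ and is locally $C$-Lipschitz. While level $j$ is closed, $\gamma$ moves only in phases of higher levels. Consequently, $\|\nabla^k\psi_j\|\le CR_j^{-k}$ for $k\le2$, with second derivatives understood almost everywhere.

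For $1\le j\le J$ and $k\le2$ we have $|e_j^{(k)}|\le CT_jR_{j+1}^{-k}$. Put $n_j=\min\{P_{j+1},n\}$, and note that $R_j\le Cn_j$. The product rule gives
\[
|u_j|\le Cn_j,\qquad\|\nabla u_j\|\le\frac{Cn_j}{R_j},\qquad\|\nabla^2u_j\|\le C\Big(\frac{n_j}{R_j^2}+\frac1{R_{j-1}}+\mathbf 1_{\{j=J\}}\Big).
\]
The last two terms come from the tilt and from $e_{J+1}''$. The first and second derivatives of $W$ are bounded. Now sum over $j$, using \eqref{eq:scales} and $n_j\le\sqrt{nP_{j+1}}$, to obtain both Lipschitz bounds. Finally, $f(0)\le1$, $t+W\ge0$ and $\sum_ju_j\le Cn$.
\end{proof}

\begin{lem}[Location of stationary points]\label{lem:crit}
If $\|\nabla f(t,z)\|<1/16$, then $t>T$ and $\|z-\gamma(T)\|\le1$.
\end{lem}
\begin{proof}
For $t\le0$ we have $\partial_tW=-2$ and $\partial_t\sum_ju_j=e_{J+1}'\psi_J\ge0$, so $\partial_tf\le-1$.

Let $t>0$, and let $i$ be the highest closed level. All levels $j\le i$ are closed. For $j>i$ we have $e_j'=e_{j+1}'=2$, so $a_j'=0$. At most one switch varies at a time, and $|\theta_j'|\le1/R_{j+1}$. The total tilt $\kappa=\sum_j\theta_j\kappa_j(z-\gamma)$ therefore satisfies
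\[
\|\nabla_z\kappa\|\le1/8,\qquad|\partial_t\kappa|\le1/4 .
\]
Since $0\le\psi_j\le1$, the full gradient of $\psi_j$ vanishes wherever $\psi_j\in\{0,1\}$. For $t\le T_0$ we have $\gamma=0$ and $i=J$. For $t\ge T_0$, Lemma~\ref{lem:nest} shows that $W$ vanishes near every $V_j(t)$. We distinguish three cases according to $r=\|z-\gamma(t)\|$.

\emph{Case $r\le1$ and $t\le T$.} All $\psi_j$ equal $1$, $\sum_ja_j'=2$ and $\partial_tW\le0$. Hence $\partial_tf\le1-2+1/4$.

\emph{Case $1<r\le2R_i$.} By Lemma~\ref{lem:nest}, the wells of levels $j>i$ have zero gradient. Every other term of $f$ has nonnegative derivative in the direction $z-\gamma(t)$. Moreover, $r\in[R_{j-1},2R_j]$ for some $j\le i$, and $\theta_j=1$ for this $j$. Hence $\|\nabla_zf\|\ge1/16$.

\emph{Case $r>2R_i$.} The wells of levels $j\le i$ vanish. Let $\Phi=W-\sum_{j>i}a_j\psi_j$ and $w=\|\nabla_z\Phi\|$. We claim that $\partial_t\Phi\ge-3w$.

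If $\nabla W\ne0$, then no well contributes and $\|z\|\ge2$, so $|\partial_tW|\le\sqrt5\,\|\nabla_zW\|$. Otherwise, only $\psi_{i+1}$ can vary in time. In phase 6 it decreases, because $q\in S$. In phase 2 it satisfies $|\partial_t\psi_{i+1}|\le\|\nabla_z\psi_{i+1}\|$, since the box moves with Hausdorff speed at most $1$. Where its gradient is nonzero, the higher wells have zero gradient by Lemma~\ref{lem:nest}. This proves the claim.

It follows that $\partial_tf\ge3/4-3w$ and $\|\nabla_zf\|\ge w-1/8$. Whether $w\le3/16$ or $w>3/16$, one of these is at least $1/16$.
\end{proof}

\subsection{What the future reveals}
Number the leaves $1,\dots,P$ in order of time. At \emph{progress} $m<P$, call a secret \emph{known} if its stage ends no later than the beginning of leaf $m+1$. At progress $P$, all secrets are known. An object is known if it is a function of the known secrets.

For $m<P$, let $\Sigma_j$ be the stage of level $j$ containing leaf $m+1$. Its sheet and the origin of its chain are known, but its secret is not. Let $\tau_0$ be the beginning of phase 4 of $\Sigma_1$. Let $\tau_j$ be the beginning of phase 5 of $\Sigma_j$, and put $\tau_{J+1}=\infty$. Then $\tau_0<\tau_1<\dots<\tau_{J+1}$, and all $u_i$ are known for $t\le\tau_0$.

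\begin{lem}[One secret guards each time]\label{lem:guard}
Let $\tau$ be an integer with $\tau_j\le\tau<\tau_{j+1}$, and restrict time to $[\tau-1,\tau+1]$. Then the functions $u_i$ with $i>j$ are known. If $j\ge1$, the chain of $\Sigma_j$ contains a stage, determined by $m$ and $\tau$, with the following property. Its secret $\omega$ is not known, and each $u_i$ with $i\le j$ agrees with a known function outside the slab
\[
\{z:\ \|z^\beta-o^\beta-\omega\|\le5R_j\}.
\]
Here $\beta$ is the moving block of that stage and $o$ is the origin of the chain.
\end{lem}
\begin{proof}
Let $i>j$. Between $\tau_0$ and $\tau_{j+1}$, the stage $\Sigma_i$ is in phase 3 or 4. There $u_i$ depends only on its sheet, which proves the first assertion.

For $j\ge1$, the interval $[\tau,\tau+1]$ lies in a piece of one of three kinds.
\begin{enumerate}
\item[(A)] \emph{Phases 5--7 of $\Sigma_j$.} Choose $\Sigma_j$. Here $\gamma^\beta=o^\beta+\omega$. Apart from a known multiple of $\chi(\dist(z,S)/R_j)$, all terms of levels $i\le j$ vanish outside $B(\gamma,4R_j)$.
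\item[(B)] \emph{A later stage of the same chain.} Choose the stage preceding it. Since the blocks alternate, the current sheet lies in $\{z^\beta=o^\beta+\omega\}$. By Lemma~\ref{lem:nest}, all $u_i$ with $i\le j$ vanish outside the slab.
\item[(C)] \emph{Phase 4 of $\Sigma_{j+1}$, or $[T,\infty)$ if $j=J$.} Choose the last stage of the chain. Because $K_j$ is even, its block is not the one moved in phase 4 of $\Sigma_{j+1}$. So again $\gamma^\beta=o^\beta+\omega$, and all levels $i\le j$ are closed.
\end{enumerate}
If $[\tau-1,\tau]$ lies in the same piece, we are done. Otherwise it lies in phase 4 of $\Sigma_j$ in case (A), and in phase 7 of the chosen stage in cases (B) and (C). There, apart from the known sheet term in case (A), all terms of levels $i\le j$ vanish outside $B(\gamma(t),4R_j)\subset B(\gamma(\tau),5R_j)$. This ball is contained in the slab.
\end{proof}

\subsection{The stochastic oracle}
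\begin{proof}[Proof of Proposition~\ref{prop:hard}]
Part (a) is Lemma~\ref{lem:reg}. Let $\pi(y)=\prod_{k=1}^{31}(\vartheta(y_k+1)-\vartheta(y_k))$. It vanishes outside $(-1,1)^{31}$, and its integer translates sum to one. Take independent Bernoulli variables $\xi_{j,v}$, for $0\le j\le J$ and $v\in\Z^{31}$, with means $p_j=\min\{1,2^jP_{j+1}^2/\nu^2\}$. Define
\[
f^\xi(y)=t+W(y)-\sum_{j=0}^J\sum_{v\in\Z^{31}}\frac{\xi_{j,v}}{p_j}\,\pi(y-v)\,u_j(y).
\]
The variables $\xi_{j,v}/p_j-1$ are independent and centred, with variance at most $2^{-j}\nu^2P_{j+1}^{-2}$. At most $2^{31}$ vertices $v$ contribute at any point. The bounds on $u_j$ in Lemma~\ref{lem:reg} now give (b).

For (c), draw all secrets independently and uniformly. We may assume that the expected number of queries is finite. A \emph{probe} of a vertex $v$ in one copy of $f^\xi$ reveals the coins $(\xi_{j,v})_j$ and the restrictions of all $\xi_{j,v}u_j$ to $v+(-1,1)^{31}$. Every query can be answered from at most $2^{31}$ probes. No probe needs to be repeated, so each probe uses fresh coins.

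A referee answers the probes. It maintains a progress $m$, initially $0$, and publishes the known secrets. If $m=P$, or if the probed vertex $v=(\tau,\zeta)$ has $\tau<\tau_0$, the answer is a function of the coins and the known secrets. Otherwise let $\tau_j\le\tau<\tau_{j+1}$. The referee looks at the coins and proceeds as follows.
\begin{itemize}
\item If $\xi_{0,v}=\dots=\xi_{j,v}=0$, it does nothing.
\item Otherwise, if $j=0$, it increases $m$ by one.
\item Otherwise, it \emph{tests} the secret $\omega$ of Lemma~\ref{lem:guard}. At most one element of $\Omega_j$ is within distance $6R_j$ of $\zeta^\beta-o^\beta$, and the referee announces whether $\omega$ is such an element. If it is, or if $\omega$ has now been tested $N_j/2$ times, the referee advances $m$ to the last leaf of the chain of $\Sigma_j$. This increases $m$ by at most $P_{j+1}$.
\end{itemize}
In every case the answer is a function of the coins and the published information. Indeed, after an advance all $u_i$ are known up to the former time $\tau_{j+1}\ge\tau+1$. After a negative test, the probed cube misses the slab of Lemma~\ref{lem:guard}, since $\sqrt{15}\le R_j$.

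Given the algorithm's random seed and the coins, any history therefore fixes the known secrets and excludes listed values of the others. Conditionally on the history, the unknown secrets are independent and uniform on their remaining values. More than $N_j/2$ values remain for each unknown secret of level $j$. So a test of level $j$ is positive with conditional probability at most $2/N_j$. The number of advances forced by $N_j/2$ tests is also at most $2/N_j$ times the number of tests of level $j$.

The index $j$ is determined before the fresh coins are seen. The probability that one of $\xi_{0,v},\dots,\xi_{j,v}$ equals $1$ is at most $2^{j+1}P_{j+1}^2/\max\{1,\nu^2\}$. Let $\mathsf N$ be the number of probes. By \eqref{eq:scales}, the final progress satisfies
\[
\E\,m\le\frac{\E\,\mathsf N}{\max\{1,\nu^2\}}\Big(2+\sum_{j\ge1}2^{j+1}P_{j+1}^2\cdot\frac{4P_{j+1}}{N_j}\Big)\le\frac{C\,\E\,\mathsf N}{\max\{1,\nu^2\}} .
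\]

If $m<P$ at the end, the secret of the last stage of level $J$ is unknown. This secret is one block of $\gamma(T)$. By Lemma~\ref{lem:crit}, the output then succeeds with conditional probability at most $2/N_J\le1/4$. A success probability of $3/4$ thus forces $\mathbb P(m=P)\ge1/2$, and so $\E\,m\ge n/4$. Hence $\E\,\mathsf N\ge cn\max\{1,\nu^2\}$ on average over the secrets, which proves (c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(ii)]
Put
\[
r=192C_1\eta,\qquad\lambda=64\eps r,\qquad n=\frac\Delta{C_1\lambda},\qquad\nu=\frac\sigma{C_1\lambda}.
\]
Regard $f$ and $f^\xi$ as functions on $\R^d$ that ignore all but the first $31$ coordinates. Let $D=\xi$, $X=0$, $g(h,x)=h$ and
\[
F(x,y,D)=\tfrac12\big(x-\lambda f^\xi(y/r)\big)^2,\qquad x\in\R,
\]
and take $\widehat h_\ell=h$ for all $\ell$. Then $\Psi(y)=\lambda f(y/r)$, and each query reveals one value of one copy of $f^\xi$. The restriction on $\eps$ gives $n\ge1$ and $\Lip(\Psi)\le C\sqrt{\eps\Delta/\eta}\le L$. Hence Assumptions~\ref{ass:obj}--\ref{ass:solver} hold.

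Since $\Lip(\nabla\Psi)\le C_1\lambda/r^2$ and only $31$ coordinates matter,
\[
\|\nabla\Psi_\eta-\nabla\Psi\|\le\sqrt{31}\,\eta\,C_1\lambda/r^2\le2\eps .
\]
Wherever $\|\nabla f(y/r)\|\ge1/16$ we have $\|\nabla\Psi(y)\|\ge4\eps$, and hence $\|\nabla\Psi_\eta(y)\|\ge2\eps$. By Markov's inequality, \eqref{eq:goal} implies the hypothesis of Proposition~\ref{prop:hard}(c). The expected work on some instance is therefore at least $n\nu^2/C_1=c\,\sigma^2\Delta/(\eta\eps)^3$.
\end{proof}

\subsection{Discussion}
The hard instances satisfy the standing Assumptions 1--4 of \cite{CSSW}, with constants bounded as $\eps\to0$. Their lower level has condition number one and is solved by a single gradient step. A gradient of $F$ in $x$ carries the same information as $h(y,D)$. Hence, for $d\ge31$, no choice of solver, hierarchy or sample allocation can bring the exponent below $3$.

The theorem has three limitations. It is a black-box bound, in which the data are accessed only through the lower-level problem. Its noise has bounded variance but takes rare large values, as in \cite{ACDFSW}. Its constant is extremely small, so the statement concerns exponents and not practical accuracies.

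\section{Extension to smooth stochastic optimization}\label{sec:ext}
Consider $\Psi=\E\,G(\cdot;Z)$ on $\R^d$ with $\Psi(0)-\inf\Psi\le\Delta$. Assume that $\nabla G(y;Z)$ is an unbiased estimate of $\nabla\Psi(y)$ with variance at most $\sigma^2$. A query returns $G(y;Z_i)$ and $\nabla G(y;Z_i)$, and samples may be reused.

\begin{cor}[Smooth problems in dimension $31$]\label{cor:smooth}
Let $d\ge31$. Every randomized algorithm that guarantees $\E\|\nabla\Psi(Y)\|^2\le\eps^2$ on one of the following classes needs, in the worst case, the stated expected number of queries.
\begin{enumerate}
\item[\rm(i)] For the class $\Lip(\nabla\Psi)\le L_1$ and $\eps\le c\sqrt{L_1\Delta}$, at least $c\,\Delta L_1\max\{\eps^{-2},\sigma^2\eps^{-4}\}$.
\item[\rm(ii)] For the class $\E\|\nabla G(y;Z)-\nabla G(y';Z)\|^2\le L_1^2\|y-y'\|^2$ and $\eps\le c\min\{\sigma,\Delta L_1/\sigma\}$, at least $c\,\Delta L_1\sigma\eps^{-3}$.
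\end{enumerate}
\end{cor}
\begin{proof}
Take $G=\lambda f^\xi(\cdot/r)$ with $\lambda=32\eps r$, $n=\Delta/(C_1\lambda)$ and $\nu=\sigma/(32C_1\eps)$. The gap and variance conditions follow from Proposition~\ref{prop:hard}(a) and (b). Moreover, $\|\nabla f(y/r)\|\ge1/16$ implies $\|\nabla\Psi(y)\|\ge2\eps$. The smoothness constant is at most $C\eps/r$, and the mean-square smoothness constant is at most $C(\eps+\sigma)/r$. Choose $r=C\eps/L_1$ in (i) and $r=2C\sigma/L_1$ in (ii). In both cases $n\ge1$, and Proposition~\ref{prop:hard}(c) gives the claim.
\end{proof}

The noise-dependent terms are those proved in high dimension in \cite{ACDFSW}, and they match the leading terms of \cite{GL,SPIDER}. We claim no priority for the term $\eps^{-2}$, which concerns exact oracles; see \cite{FD}.

\section{Conclusion}
For fixed smoothing and losses of bounded variance, the work exponent $4$ of \cite{CSSW} can be lowered to $2$ with at most four hyperparameters. With $31$ or more it can be lowered to $3$, and no further by any black-box method. Thus a constant number of hyperparameters suffices to force, in order of magnitude, one accurate estimate per unit of descent path.

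We do not know the exponent for $5\le d\le30$, and we do not expect $31$ to be the smallest dimension with exponent $3$. It also remains open whether the lower bound holds for Gaussian or bounded noise.

\appendix
\section{Omitted proofs}\label{app}
\begin{proof}[Proof of Lemma~\ref{lem:cell}]
Here $C$ may depend on $d,L,\sigma,\eta$. Let $c$ be the corner of the cell, and let $V\sim\mathcal N(c,2\eta^2I_d)$ be independent of $Z$. Let $w_y$ be the density of $\mathcal N(y,\eta^2I_d)$ with respect to the law of $V$. For $y$ in the cell, $w_y$ and $\nabla_yw_y$ are bounded by $C$, with $\E w_y(V)=1$ and $\E\nabla_yw_y(V)=0$. For $\ell\le\infty$ put
\[
I_\ell=G_\ell(V;Z)-G_\ell(c;Z),\qquad\Xi_\ell(y)=\big(G_\ell(c;Z)+w_y(V)I_\ell,\ \nabla_yw_y(V)\,I_\ell\big).
\]
Then $\E\,\Xi_\infty(y)=(\Psi_\eta(y),\nabla\Psi_\eta(y))$. Assumptions~\ref{ass:obj} and~\ref{ass:var} bound the variance of $\Xi_\infty(y)$ by $C$. Assumption~\ref{ass:solver} gives $\E\|\Xi_\ell(y)-\Xi_\infty(y)\|^2\le C/(\ell+1)$.

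Let $\ell_k=2^k-1$. For $0\le k\le K$, average $(K+1)2^{K-k}$ independent copies of $\Xi_{\ell_k}-\Xi_{\ell_{k-1}}$. Both terms of a difference use the same $(V,Z)$, and the second is omitted for $k=0$. The sum of these independent averages has variance and squared bias at most $C2^{-K}$. Its cost is at most $4(K+1)^22^K$, and the same solves serve every $y$.

Choose $2^K$ of order $\rho^{-2}$ so that the mean-square error is at most $\rho^2/4$. Each coordinate is then accurate to $\rho$ with probability at least $3/4$. Coordinatewise medians of $\mathcal O(\log(|\Gamma'|/\delta))$ independent repetitions and a union bound complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(i)]
Let $\Psi^0(y)=4\eps|y_1|$ and $\Psi^\pm(y)=4\eps|y_1\mp\eta|$. Let $D$ be a Bernoulli variable with mean $p=(4\eps\eta/\sigma)^2\le1$. Use the linear loss and a quadratic lower level with exact solution
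\[
h(y,D)=\Psi^0(y)+\frac Dp\big(\Psi^\pm(y)-\Psi^0(y)\big).
\]
Since $|\Psi^\pm-\Psi^0|\le4\eps\eta$, Assumptions~\ref{ass:obj}--\ref{ass:solver} hold.

If $\pm y_1\le0$, then $\|\nabla\Psi_\eta^\pm(y)\|\ge4\eps\,\mathbb P(|U_1|\le1)>2\eps$. By \eqref{eq:goal}, the sign of $Y_1$ therefore identifies the instance with probability at least $3/4$. The runs on the two instances coincide until a sample with $D=1$ is queried, so this must happen with probability at least $1/2$. That probability is at most $p$ times the expected number of samples used. Hence the expected work is at least $1/(2p)$.
\end{proof}

\end{document}
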